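# Stochastic Regret Minimization in Extensive-Form Games with Few Rounds of Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic regret minimization solves a zero-sum extensive-form game by alternately sampling a gradient and updating the strategies. After $T$ such rounds, the known guarantee on the saddle-point gap is of order $\sqrt{L/T}$. Here $L=\log(3V/p)$, where $V$ counts pure strategy profiles and $p$ is the failure probability. We show that, for every game and every bounded unbiased gradient estimator, $N$ samples drawn in $T$ rounds suffice for a gap of order $L^2/T^2+\sqrt{L/N}$, in polynomial time. This lowers the number of rounds from $L/\epsilon^2$ to $L/\sqrt\epsilon$ with the same order of samples. The bound is optimal jointly in $L$, $T$ and $N$, up to factors of $\log N$.

Since $L$ can be linear in the number of information sets, we also study guarantees whose round count is nearly independent of game size. For games with a bounded number of stages, we show that $\tilde O(1/\epsilon)$ rounds of outcome sampling suffice with a near-optimal number of payoff samples. We also show that $\Omega(1/\epsilon)$ rounds are necessary.

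## 1 Introduction

Extensive-form games (EFGs) describe sequential interaction under imperfect information. Large zero-sum EFGs are usually solved by letting two regret minimizers play against each other (Zinkevich et al., 2007). When exact gradients cost too much, they are replaced by sampled ones, as in Monte-Carlo counterfactual regret minimization (Lanctot et al., 2009).

Farina, Kroer and Sandholm (2020) gave a general analysis of this approach. Their Proposition 2 bounds the saddle-point gap after $T$ iterations by the average regret on the estimates plus $O(M\sqrt{\log(1/p)/T})$, where $M$ bounds the ranges of the payoffs and the estimates. Their argument treats a comparator fixed in advance. The best response in the gap depends on the samples, and a union bound over the $V$ pure profiles turns $\log(1/p)$ into $L=\log(3V/p)$. The minimax regret is itself $\Theta(\sqrt{T\log V})$ (Soleymani et al., 2026), so the resulting guarantee is $O(M\sqrt{L/T})$. Later work obtained the optimal $\tilde O(S/\epsilon^2)$ trajectories for outcome sampling, where $S$ is the total number of sequences (Bai et al., 2022; Fiegel et al., 2023, 2024).

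In these methods, the next sample cannot be requested until the previous ones have been processed. Mini-batches reduce this dependence and are used in practice (Li et al., 2018). Stochastic mirror prox (Juditsky et al., 2011) with the dilated entropy (Fan et al., 2024) needs order $L/\epsilon$ batches. For matrix games, $\tilde O(\epsilon^{-2/3})$ exact gradients suffice (Karmarkar et al., 2026), and that number is necessary (Kornowski and Shamir, 2025; Wu and Fang, 2026). Qiao and Wang (2024) use very few batches in Markov games, but their sample size grows with the product of the players' action counts.

In this paper we determine how many rounds of sampling are needed. The table suppresses constants and the payoff or estimator range.

| Method | Setting | Rounds | Samples |
|---|---|---|---|
| Farina et al. (2020) | any EFG and estimator | $L/\epsilon^2$ | $L/\epsilon^2$ |
| Stochastic mirror prox | any EFG and estimator | $L/\epsilon$ | $\mathrm{poly}(L)/\epsilon^2$ |
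| **Theorem 1** | any EFG and estimator | $L/\sqrt\epsilon$ | $L/\epsilon^2$ |
| Fiegel et al. (2023) | trajectories | $\tilde O(S/\epsilon^2)$ | $\tilde O(S/\epsilon^2)$ |
| **Theorem 2** | trajectories, known tree, $O(1)$ stages | $\tilde O(1/\epsilon)$ | $\tilde O(S/\epsilon^2)$ |

The power of $L$ matters in an EFG, because each extra factor can cost as much as the number of information sets. Theorem 3 shows that both exponents in $L/\sqrt\epsilon$ are optimal. Theorem 4 shows that the $1/\epsilon$ in Theorem 2 is optimal. Thus games with two stages already need polynomially more rounds than matrix games of the same size.

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Extensive-Form Games

We consider finite games with perfect recall. A *sequence* of Player $i$ is either a pair $(I,a)$ of an information set and an action, or the empty sequence $\varnothing_i$. Let $\Sigma$ be the disjoint union of the two players' sequence sets, and assume $S=|\Sigma|\ge4$. We write $\sigma(I)$ for the last sequence played before $I$ by the owner of $I$.

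A *sequence-form profile* is a vector $z=(x,y)\in\mathbb R_{\ge0}^\Sigma$ with $z[\varnothing_i]=1$ and $\sum_a z[(I,a)]=z[\sigma(I)]$. The profiles form a polytope $\mathcal Z$, whose $V$ vertices are the *pure* profiles. For $\lambda\ge0$ and $z\in\mathcal Z$, we write $|\lambda z|=\lambda$.

A leaf $o$ has last sequences $\sigma_1(o),\sigma_2(o)$, chance probability $c(o)$, and payoff $u_2(o)$ to Player 2. The payoff range is $\Delta=2\max_o|u_2(o)|$. Player 2's expected payoff is
$$x^\top Ay=\sum_o u_2(o)\,c(o)\,x[\sigma_1(o)]\,y[\sigma_2(o)].$$
The map $Jz=(-Ay,A^\top x)$ collects both players' utility gradients. It is skew-symmetric, and the *saddle-point gap* is
$$\xi(z)=\max_{z'\in\mathcal Z}\langle z',Jz\rangle\ge0 .$$

### 2.2 Gradient Estimators and Rounds

A *call* to an estimator at a pure profile $v$ returns a freshly sampled vector $g$ with $\mathbb E g=Jv$. The estimator has *range $M$* if $|\langle z-z',g\rangle|\le M$ for all $z,z'\in\mathcal Z$. This is the assumption of Farina et al. (2020), with $M=\tilde M_1+\tilde M_2$ in their notation.

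Subtracting $\langle v,g\rangle$ from $g[\varnothing_1]$ preserves the mean, since $\langle v,Jv\rangle=0$. We may therefore assume
$$|\langle z,g\rangle|\le M\qquad\text{for all }z\in\mathcal Z.\tag{1}$$

A *round* is a set of calls that are all chosen before any of their answers is seen.

### 2.3 Regret Minimization

Follow-the-regularized-leader with the unweighted dilated entropy plays the mean of the distribution $\mu(v)\propto e^{\langle v,G\rangle}$ on pure profiles, where $G$ is the cumulative gradient (see Farina et al., 2022; Fan et al., 2024). The normalizing constant is $Z_{\varnothing_1}Z_{\varnothing_2}$, where
$$Z_\sigma=e^{G[\sigma]}\prod_{I:\sigma(I)=\sigma}\ \sum_a Z_{(I,a)}.$$
Choosing action $a$ at $I$ with probability proportional to $Z_{(I,a)}$ samples from $\mu$. Both tasks take $O(S)$ arithmetic operations.

## 3 Stochastic Regret Minimization with Few Rounds

### 3.1 Sampling Gradients in Advance

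We start from exponential weights in self-play, analyzed through skew-symmetry as in Grigoriadis and Khachiyan (1995). Samples drawn from the current distribution $\mu$ can stand in for later ones as long as the weights have grown by a bounded factor. Carmon et al. (2021) use this observation for softmax objectives. The difficulty is that a small set of profiles, missed by the samples, can gain weight quickly.

We collect this excess weight in a vector $U$ and postpone sampling its gradient. The effect of $U$ on a profile $v$ that was sampled in advance can still be estimated, because
$$\langle v,JU\rangle=-\langle U,Jv\rangle .$$

Work proceeds in epochs. Each epoch either accumulates strategy weight of order $\Lambda$ or is interrupted. We damp the epoch's update, which lets us charge order $1/\Lambda$ to a log-potential for each interruption. Karmarkar et al. (2026) use a related choice between a long step and a decrease in potential.

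Let
$$f(a)=\frac{2}{1+e^{-a}},\qquad \psi(a)=(e^a-e)_+ .$$
The bounded function $f$ weights the advance samples, and $\psi$ measures the excess. For an integer $\Lambda\ge1$, set
$$\eta=\frac1{10^7\Lambda^2},\qquad n=\frac\Lambda\eta,\qquad \beta=\frac1{2\cdot10^5\Lambda},\qquad R=\Big\lceil\frac{8L}{\beta}\Big\rceil .$$

**Algorithm 1.** Start with $G^{\rm all}=Z^{\rm all}=0$. Run the following epoch $R$ times and output $Z^{\rm all}/|Z^{\rm all}|$.

1. Let $\mu(v)\propto e^{\langle v,G^{\rm all}\rangle}$.
2. *(First round.)* Independently for $t=1,\dots,n$, draw $v_t\sim\mu$ and an integer $k_t\ge1$ with $\mathbb P[k_t=k]=2^{-k}$. Make $k_t+1$ calls at $v_t$, obtaining $g_{t,0},\dots,g_{t,k_t}$.
3. Set $G_0=C_0=U_0=0$ and $\rho_0=0$, and write $\kappa_t=\mathbb E_{v\sim\mu}e^{\langle v,G_t\rangle}$. The state at time $t$ is *halted* if $\rho_t\ge1/64$ or $\kappa_t>4$. For $t=1,\dots,n$, copy the previous state if it is halted. Otherwise *execute* step $t$:
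   - Let $a_t=\langle v_t,G_{t-1}\rangle$ and
   $$\omega_t=f(a_t)+\frac{2^{k_t}f^{(k_t)}(a_t)}{k_t!}\prod_{j=1}^{k_t}\big(-\langle U_{t-1},g_{t,j}\rangle\big).$$
   - Draw $v'_t$ from the distribution $\mu(v)e^{\langle v,G_{t-1}\rangle}/\kappa_{t-1}$, and let $\omega'_t=\kappa_{t-1}\big(1-e^{1-\langle v'_t,G_{t-1}\rangle}\big)_+$.
   - Update
   $$\begin{aligned}G_t&=G_{t-1}+\eta\omega_tg_{t,0},& C_t&=C_{t-1}+\eta\omega_tv_t,\\ U_t&=U_{t-1}+\eta\omega'_tv'_t,& \rho_t&=\rho_{t-1}+\eta\big(\omega'_t+\mathbf 1[a_t<-1]\big).\end{aligned}$$
4. Let $\bar G,\bar C,\bar U$ be the averages over $t=0,\dots,n-1$.
5. *(Second round.)* Make $n$ calls at independent pure profiles with mean $\bar U/|\bar U|$. Let $G'$ be $|\bar U|$ times the average answer, with $G'=0$ if $\bar U=0$.
6. Add $(\bar G+G')/8$ to $G^{\rm all}$ and $(\bar C+\bar U)/8$ to $Z^{\rm all}$.

The weight $\omega_t$ samples one term of a Taylor series, a standard way of removing bias (see, e.g., McLeish, 2011).

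### 3.2 Convergence to Equilibrium

**Theorem 1.** *Fix a game, an estimator of range $M$, budgets $T,N\ge1$, and $p\in(0,1)$. Let $L=\log(3V/p)$. With at most $T$ rounds and $N$ calls, one can compute $\bar z\in\mathcal Z$ such that, with probability at least $1-p$,*
$$\xi(\bar z)\le c_0M\left(\frac{L^2}{T^2}+\sqrt{\frac LN}\right),$$
*where $c_0$ is an absolute constant. Apart from the calls, the expected number of arithmetic operations is $O(SN)$.*

All proofs are in Appendix A. Taking $N=T$ recovers the rate $M\sqrt{L/T}$. Theorem 1 shows that the same accuracy is reached after only $O(L^{3/4}N^{1/4})$ rounds.

**Remark.** The estimator is arbitrary, but the regret minimizer is not, and the two players' updates are coordinated. Rounds measure access to the game. The computation between rounds remains sequential.

## 4 Game-Theoretic Gradient Estimators

### 4.1 External Sampling

External sampling fixes pure strategies for the opponent and for chance, and explores all actions of the remaining player. It has range $M=2\Delta$, as do chance sampling and opponent sampling. For each of them, Theorem 1 gives gap $\epsilon\le\Delta$ using
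$$O\big(L\sqrt{\Delta/\epsilon}\,\big)\text{ rounds}\qquad\text{and}\qquad O\big(L\Delta^2/\epsilon^2\big)\text{ calls}.$$

### 4.2 Outcome Sampling

Theorem 1 also applies to balanced outcome sampling, with $M=O(S\Delta)$. In shallow games, a different method removes the polynomial dependence of the round count on the size of the game.

We use the balanced profile of Fiegel et al. (2024), a variant of the one in Farina et al. (2020). Let $n_\sigma$ count the sequences that extend $\sigma$, including $\sigma$ itself. The profile $w$ plays $a$ at $I$ with probability proportional to $n_{(I,a)}$. Put $\gamma[\sigma]=1/(Sw[\sigma])$.

To estimate $Jz$ at $z=(x,y)$, sample a leaf $o$ with Player 1 following $w$ and Player 2 following $y$. Record $-u_2(o)/w[\sigma_1(o)]$ in coordinate $\sigma_1(o)$. Proceed symmetrically for Player 2, with the opposite sign. Let $\hat g(z)$ be the average of $b$ independent repetitions, so that $\mathbb E\hat g(z)=Jz$.

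A game *has $H$ stages* if the players' information sets can be labeled with $1,\dots,H$ so that labels strictly increase along every path. Write $\pi_z(a|I)=z[(I,a)]/z[\sigma(I)]$. Let $Q_I(z)$ be the sum, over the nodes in $I$, of the product of the chance and opponent reach probabilities. Define
$$d_h(z)=\sum_{I\text{ in stage }h}Q_I(z)\sum_a z[(I,a)]\log\pi_z(a|I),\qquad d_0(z)=\sum_\sigma\gamma[\sigma]z[\sigma]\log z[\sigma].$$

Entropies weighted by the opponent's reach also appear in Liu et al. (2024). Each $d_h$ can be nonconvex in $z$, but a sum with rapidly decreasing weights is convex. This extends the coupled regularizer that Sherman (2017) introduced for box-simplex games.

Given $T\ge2$ and $N\ge2T$, set
$$B=\log(ST),\quad R=\lfloor T/2\rfloor,\quad b=\Big\lfloor\frac N{4R}\Big\rfloor,\quad \nu=\frac Sb\log\frac{3ST}p,\quad \alpha=\sqrt{\frac{\nu R}{\log S}},$$
$$d=72\Big(\alpha d_0+2\sum_{h=1}^H(6B^2)^{H-h}d_h\Big).$$
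Let $\mathcal Z'\subseteq\mathcal Z$ be the polytope on which every action has probability at least $e^{-B}$. We run a stochastic version of Sherman's form of dual extrapolation.

**Algorithm 2.** Start with $G_0=0$. For $t=1,\dots,R$, compute
$$z_t=\arg\max_{z\in\mathcal Z'}\{\langle G_{t-1},z\rangle-d(z)\},\qquad z'_t=\arg\max_{z\in\mathcal Z'}\{\langle G_{t-1}+2\hat g(z_t),z\rangle-d(z)\},$$
and set $G_t=G_{t-1}+\hat g(z'_t)$. Output the average $\bar z$ of the $z'_t$.

**Theorem 2.** *In a game with $H$ stages, Algorithm 2 uses at most $T$ rounds and $N$ trajectories. With probability at least $1-p$,*
$$\xi(\bar z)\le c_1\Delta\left(\frac{\big(6\log^2(ST)\big)^H}{T}+\sqrt{\frac{S\log S\,\log(3ST/p)}{N}}\right),$$
*where $c_1$ is an absolute constant.*

The second term does not depend on $H$. It matches the optimal rate of Fiegel et al. (2023) up to logarithms.

**Remark.** Algorithm 2 sees payoffs only through samples, but its convex programs use the tree and the chance probabilities. Evaluating $d$ may require visiting all decision nodes. Theorem 2 therefore bounds payoff samples and rounds, and does not give a sublinear running time. Algorithm 1 needs only the two players' sequence sets.

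## 5 Lower Bounds

The term $\sqrt{L/N}$ in Theorem 1 is classical. Suppose one player chooses among $V$ actions with independent Bernoulli losses, one of which is better by $\epsilon$. A call carries $O(\epsilon^2)$ information about that action, so Fano's inequality requires $N=\Omega(\log V/\epsilon^2)$.

For the other terms we use pointer chasing, a standard source of round lower bounds (Nisan and Wigderson, 1993). The first construction stacks $k$ hidden chains. They must be discovered one after another, while the gap stays as large as for a single chain.

**Theorem 3.** *For all integers $1\le k\le T\le N$, there is a distribution over games with payoffs in $[-2,2]$ and $\log V=O(k\log(2N))$ with the following property. Any randomized algorithm that observes the exact vector $Jv$ for at most $N$ pure profiles $v$, chosen in $T$ rounds, returns with probability at least $1/2$ a profile with*
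$$\xi\ge\frac{k^2}{8T^2}.$$

These games have no chance moves, so the theorem covers both external and outcome sampling. It shows that the term $L^2/T^2$ is optimal up to a factor $O(\log^2(2N))$ for constant $p$.

The games in Theorem 3 have size exponential in $k$. The next bound holds on trees of polynomial size, and allows arbitrary leaves to be read.

**Theorem 4.** *Let $T,K\ge1$ and $W\ge8(T+2)$ be integers. There is a two-stage tree with at most $K+1$ information sets and $S\le2(T+2)W$, and a distribution over payoffs in $[-1,1]$, with the following property. Any randomized algorithm that reads at most $W^2/20$ leaf payoffs in $T$ rounds returns with probability at least $1/2$ a profile with*
$$\xi\ge\frac18\min\Big\{\frac1{T+2},\ \frac K{(T+2)^2}\Big\}.$$

Take $K=T+2$ of order $1/\epsilon$, and $W$ of order $\epsilon^{-4}$. Then $\tilde O(S/\epsilon^2)$ samples are fewer than $W^2/20$ for small $\epsilon$. Together with Theorem 2, this shows that the worst-case number of rounds at that sample size is $\tilde\Theta(1/\epsilon)$ for every fixed $H\ge2$.

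## 6 Conclusion

For arbitrary bounded estimators, the best gap attainable with $N$ samples in $T$ rounds is of order $L^2/T^2+\sqrt{L/N}$, up to factors of $\log N$ and whenever this quantity is below one. With a bounded number of stages, the dependence of the round count on game size can be made polylogarithmic, and the best rate in $T$ is then $1/T$.

Our constants are large, and we have not evaluated the algorithms experimentally. Two questions remain open. The first is whether $K/T^2$ or $K^2/T^2$ is the right rate on polynomial-size trees with $K$ information sets. The second is whether the regularizer of Algorithm 2 can itself be estimated from trajectories.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Rescale so that $M=1$. By (1), $|\langle z,Jz'\rangle|\le1$ for all $z,z'\in\mathcal Z$.

Fix an epoch and condition on all earlier ones. The samples with index $t$ are first read at step $t$, so they are independent of the state at time $t-1$. Since $0\le\omega'_t\le4$ at executed steps, we always have
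$$|U_t|\le\rho_t\le\tfrac1{64}+5\eta\le\tfrac1{32}.$$

**Lemma 1.** *At an executed step, $0\le\omega_t\le3$, and $\omega_t\ge1/4$ if $a_t\ge-1$. Given the past and $v_t$, the weight $\omega_t$ is independent of $g_{t,0}$ and has mean $f(\langle v_t,G_{t-1}+JU_{t-1}\rangle)$.*

*Proof.* Let $a$ be real and let $\zeta$ be complex with $|\zeta|\le1$. Then $e^{-a-\zeta}$ has nonnegative real part, so
$$|1+e^{-a-\zeta}|\ge\frac{1+|e^{-a-\zeta}|}{\sqrt2}\ge\frac{1+e^{-a}}{\sqrt2\,e}.$$
Hence $|f(a+\zeta)|\le4f(a)$, and Cauchy's estimate gives $|f^{(k)}(a)|/k!\le4f(a)$. Therefore
$$|\omega_t-f(a_t)|\le4f(a_t)\,16^{-k_t}\le f(a_t)/4,$$
which gives both bounds.

The factors $-\langle U_{t-1},g_{t,j}\rangle$ are conditionally independent with mean $\langle v_t,JU_{t-1}\rangle$. Averaging over $k_t$ thus gives the Taylor series of $f$ around $a_t$, evaluated at this increment. The formula for $\omega_t$ does not involve $g_{t,0}$. ∎

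Let $F(a)=\int_0^af$ and $\Psi(a)=\int_0^a\psi$. Explicitly, $F(a)=a+2\log\cosh(a/2)$, while $\Psi(a)=e^a-ea$ for $a\ge1$ and $\Psi(a)=0$ otherwise. Define
$$P_t=\mathbb E_{v\sim\mu}\big[F(\langle v,G_t+JU_t\rangle)+\Psi(\langle v,G_t\rangle)\big].$$

**Lemma 2.** $\mathbb EP_t\le32t\eta^2$.

*Proof.* We have $P_0=0$, and halted steps change nothing. At an executed step, let $\delta G$ and $\delta U$ be the increments, and put
$$s=\mathbb E_{v\sim\mu}\big[f(\langle v,G_{t-1}+JU_{t-1}\rangle)\,v\big],\qquad u=\mathbb E_{v\sim\mu}\big[\psi(\langle v,G_{t-1}\rangle)\,v\big].$$
Given the past, $\delta G$ has mean $\eta Js$ by Lemma 1. By the choice of $v'_t$ and $\omega'_t$, $\delta U$ has mean $\eta u$.

The first-order change in $P$ is $\langle s,\delta G+J\delta U\rangle+\langle u,\delta G\rangle$. By skew-symmetry its mean is
$$\eta\big(\langle s,Js\rangle+\langle s,Ju\rangle+\langle u,Js\rangle\big)=0.$$

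For the remainder, note that $|\langle v,\delta G\rangle|\le3\eta$ and $|\langle v,J\delta U\rangle|\le4\eta$. Also $f'\le1/2$, and $\psi$ is locally Lipschitz with $\psi'(a)\le e^a$ almost everywhere. The remainder is therefore at most
$$\tfrac14(7\eta)^2+\tfrac12(3\eta)^2e^{3\eta}\kappa_{t-1}\le32\eta^2.\qquad∎$$

**Lemma 3.** *Let $\chi(a)=\psi(a)+\mathbf 1[a<-1]$. For all real $a$ and $|b|\le1/8$,*
$$e^{(a+b)/8}\le1+\frac{F(a+b)+\Psi(a)}8-\frac{\chi(a)}{600}\qquad\text{and}\qquad e^{(a+b)/8}\le2+\chi(a).$$

*Proof.* Let $D(s)=F(s)-8(e^{s/8}-1)$. The first claim is $D(a+b)+\Psi(a)\ge\chi(a)/75$.

For $s\le0$ we have $f(s)\le e^{s/2}\le e^{s/8}$, so $D'(s)\le0$. On $[0,4]$, the function $D'$ is concave with $D'(0)=0$ and $D'(4)>0$, so $D'\ge0$ there. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$D(\pm7/8)\ge2\log\cosh(7/16)-(7/8)^2/8>1/12.$$
Thus $D\ge0$ on $(-\infty,4]$, and $D(s)\ge1/12$ on that interval when $|s|\ge7/8$. There are four cases.

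- If $|a|\le1$, then $\chi(a)=0$ and $D(a+b)\ge0$.
- If $a<-1$, then $\chi(a)=1$ and $D(a+b)\ge1/12$.
- If $1<a\le3$, then $\chi(a)\le\Psi(a)+2e\le\Psi(a)+75D(a+b)$.
- If $a>3$, then $\Psi(a)\ge e^a/2$, $F(a+b)\ge0$ and $8(e^{(a+b)/8}-1)\le e^a/4$. So $D(a+b)+\Psi(a)\ge e^a/4\ge\chi(a)/4$.

In the second claim, the left side is at most $2$ for $a\le5$, and at most $e^a-e$ for $a>5$. ∎

Call the epoch *interrupted* if the state at time $n/2$ is halted, and denote this event by $\mathcal I$.

**Lemma 4.** *Let $Y=\mathbb E_{v\sim\mu}\,e^{\langle v,\bar G+J\bar U\rangle/8}$. Then $\mathbb E[Ye^{\beta\mathbf 1_{\mathcal I}}]\le1+2n\eta^2$.*

*Proof.* Let $\chi_t=\mathbb E_{v\sim\mu}\chi(\langle v,G_t\rangle)$. Let $\bar\chi$ and $\bar P$ be the averages over $t=0,\dots,n-1$. Convexity of the exponential and Lemma 3 give
$$Y\le1+\bar P/8-\bar\chi/600,\qquad Y\le2+\bar\chi .$$

The conditional mean of $\rho_t-\rho_{t-1}$ is at most $\eta\chi_{t-1}$. By Markov's inequality, $\mathbb P[\rho_{n/2}\ge1/64]\le64\Lambda\,\mathbb E\bar\chi$.

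If $\kappa_{n/2}>4$, then the state is frozen and $\chi_t\ge\kappa_t-e>1$ for all $t\ge n/2$. In that case $\bar\chi\ge1/2$. Hence $\mathbb P[\mathcal I]\le66\Lambda\,\mathbb E\bar\chi$.

Finally, $e^\beta-1\le2\beta$, and $\mathbb E\bar P\le16n\eta^2$ by Lemma 2. So
$$\mathbb E[Ye^{\beta\mathbf 1_{\mathcal I}}]\le\mathbb EY+2\beta\big(2\mathbb P[\mathcal I]+\mathbb E\bar\chi\big)\le1+2n\eta^2+\Big(266\beta\Lambda-\frac1{600}\Big)\mathbb E\bar\chi .$$
The last coefficient is negative. ∎

*Proof of Theorem 1.* Let $X$ be the number of interrupted epochs.

**The potential.** For each pure $v$, Hoeffding's lemma applied to the second round of an epoch gives
$$\mathbb E\big[e^{\pm\langle v,G'-J\bar U\rangle/8}\ \big|\ \text{steps 1–4}\big]\le e^{1/n}\le e^{n\eta^2}.\tag{2}$$
An epoch multiplies $\Phi=\sum_ve^{\langle v,G^{\rm all}\rangle}$ by $\mathbb E_{v\sim\mu}e^{\langle v,\bar G+G'\rangle/8}$, and initially $\Phi=V$. By (2) and Lemma 4, the final value satisfies $\mathbb E[\Phi e^{\beta X}]\le Ve^{3Rn\eta^2}$. So, with probability at least $1-p/3$,
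$$\max_v\langle v,G^{\rm all}\rangle+\beta X\le L+3Rn\eta^2.\tag{3}$$

**The estimation error.** Within an epoch,
$$J\bar C-\bar G=\sum_{t\text{ executed}}(1-t/n)\,\eta\omega_t\,(Jv_t-g_{t,0}).$$
By Lemma 1, the inner products of these terms with $v$ are martingale differences. Given the past, $v_t$ and $\omega_t$, each lies in an interval of length at most $6\eta$. Hoeffding's lemma and (2) give $\mathbb Ee^{\langle v,JZ^{\rm all}-G^{\rm all}\rangle}\le e^{2Rn\eta^2}$. By a union bound, with probability at least $1-p/3$,
$$\max_v\langle v,JZ^{\rm all}-G^{\rm all}\rangle\le L+2Rn\eta^2.\tag{4}$$

**The gap.** Adding (3) and (4) and substituting the parameters, the output $\bar z$ satisfies
$$|Z^{\rm all}|\,\xi(\bar z)+\beta X\le2L+5Rn\eta^2\le\beta R/2 .$$
Both terms on the left are nonnegative, so $X\le R/2$.

In an uninterrupted epoch, the first $n/2$ steps are executed. Fewer than $1/(64\eta)\le n/64$ of them have $a_t<-1$. By Lemma 1,
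$$|C_{n/2}|\ge\tfrac\eta4\big(\tfrac n2-\tfrac n{64}\big)\ge\Lambda/10,$$
and so $|\bar C|\ge\Lambda/20$. Hence $|Z^{\rm all}|\ge R\Lambda/320$, which gives $\xi(\bar z)\le160\beta/\Lambda\le\Lambda^{-2}$.

**The budgets.** There are $2R=O(L\Lambda)$ rounds. Since $\mathbb E(4/3)^{k_t}=2$, the sum of all $Rn$ variables $k_t$ exceeds $3Rn$ with probability at most $(27/32)^{Rn}\le p/3$. In that event we stop before exceeding the budget and return any profile. Otherwise there are at most $5Rn=O(L\Lambda^4)$ calls.

Choose the largest $\Lambda$ with $2R\le T$ and $5Rn\le N$. Then $\Lambda^{-2}=O(L^2/T^2+\sqrt{L/N})$. If no such $\Lambda$ exists, any profile satisfies the bound for large enough $c_0$, because $\xi\le1$.

By Section 2.3, step $t$ takes $O(Sk_t)$ operations, plus $O(k_t^2)$ to evaluate $f^{(k_t)}$. This gives the running time. ∎

### A.2 Proof of Theorem 2

Rescale so that $|u_2|\le1$; the algorithm is run on the rescaled payoffs.

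For a sequence $\sigma$ of Player 1, let
$$q_z[\sigma]=\sum_{o:\sigma_1(o)=\sigma}c(o)\,y[\sigma_2(o)],$$
and define $q_z$ symmetrically for Player 2. The vector $q_z$ is nonnegative and linear in $z$. For all $z,z'\in\mathcal Z$,
$$\langle z',q_z\rangle=2,\qquad\langle z,\gamma\rangle=1,\qquad\gamma[\sigma]\le1.\tag{5}$$

The first identity sums two probability distributions on leaves. For the second, we claim that
$$\sum_{\sigma'\text{ extending }\sigma}\frac{z[\sigma']}{w[\sigma']}=n_\sigma\frac{z[\sigma]}{w[\sigma]}.$$
This follows by induction from the bottom of the tree, because each $I$ with $\sigma(I)=\sigma$ contributes
$$\sum_a n_{(I,a)}\frac{z[(I,a)]}{w[(I,a)]}=\frac{z[\sigma]}{w[\sigma]}\sum_an_{(I,a)}.$$
Applying the claim to both empty sequences gives $\langle z,\gamma\rangle=1$. Choosing $z$ with $z[\sigma]=1$ then gives $\gamma[\sigma]\le1$.

By (5) and Jensen's inequality, $-\log S\le d_0\le0$. For $h\ge1$, the value $d_h(z)$ is the expected log-probability of the action taken at stage $h$, so $-B\le d_h\le0$ on $\mathcal Z'$. Writing $\Gamma=(6B^2)^H$, we obtain
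$$\max_{\mathcal Z'}d-\min_{\mathcal Z'}d\le72(\Gamma+\alpha\log S).\tag{6}$$

For $z\in\mathcal Z'$, define the norm
$$\|\delta\|_z^2=\sum_\sigma\big(q_z[\sigma]+\alpha\gamma[\sigma]\big)\frac{\delta[\sigma]^2}{z[\sigma]}.$$
Its $q_z$ part equals $\mathbb E\sum_{i=1}^2(\delta[\sigma_i(o)]/z[\sigma_i(o)])^2$, where $o$ is a leaf drawn under $z$. Writing $\langle\delta,J\delta'\rangle$ as an expectation over the same leaf and applying Cauchy–Schwarz gives
$$|\langle\delta,J\delta'\rangle|\le\|\delta\|_z\|\delta'\|_z.\tag{7}$$

**Lemma 5.** *Let $z\in\mathcal Z'$, and let $\delta$ be a difference of two profiles. The second derivative of $d$ at $z$ in direction $\delta$ is at least $72\|\delta\|_z^2$.*

*Proof.* Primes denote derivatives in direction $\delta$. Put
$$\epsilon_{I,a}=\frac{\delta[(I,a)]}{z[(I,a)]}-\frac{\delta[\sigma(I)]}{z[\sigma(I)]},$$
so that $\sum_a\pi_z(a|I)\epsilon_{I,a}=0$. For $\varphi_I=\sum_az[(I,a)]\log\pi_z(a|I)$, differentiation gives
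$$\varphi_I'=\sum_a\delta[(I,a)]\log\pi_z(a|I),\qquad\varphi_I''=\sum_az[(I,a)]\,\epsilon_{I,a}^2 .$$

Draw a path under $z$. Let $Y^i_h$ be the sum of $\epsilon_{I,a}$ over Player $i$'s moves in stages $1,\dots,h$. The sum telescopes to $\delta[\sigma]/z[\sigma]$, where $\sigma$ is that player's latest sequence. Put $s_h=\mathbb E[(Y_h^1)^2+(Y_h^2)^2]$. Then $s_0=0$, and $s_H$ is the $q_z$ part of $\|\delta\|_z^2$.

Each increment has mean zero given the node at which it occurs, so the increments are orthogonal. Summing over the information sets of stage $h$,
$$\sum_IQ_I\varphi_I''=s_h-s_{h-1}.$$

The sum $\sum_IQ_I'\varphi_I'$ is the expectation of $Y_{h-1}^{3-i}\,Y_h^i\log\pi_z(a|I)$, where Player $i$ plays $(I,a)$ at stage $h$. The integrand is zero if nobody moves at that stage. By Cauchy–Schwarz, this expectation has absolute value at most $B\sqrt{s_{h-1}s_h}$.

Since $Q_I$ is linear and $B\ge1$,
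$$d_h''\ge s_h-s_{h-1}-2B\sqrt{s_{h-1}s_h}\ge\tfrac12s_h-3B^2s_{h-1}.$$
After multiplication by $2(6B^2)^{H-h}$, these lower bounds telescope to $s_H$. Adding $\alpha d_0''=\alpha\sum_\sigma\gamma[\sigma]\delta[\sigma]^2/z[\sigma]$ completes the proof. ∎

**Lemma 6.** *If $z^1,z^2,z^3\in\mathcal Z'$ have average $m$, then*
$$\sum_jd(z^j)-3d(m)\ge8\sum_j\|z^j-m\|_m^2.$$

*Proof.* For $t\in[0,1]$, the point $m_t=m+t(z^j-m)$ satisfies $(1-t)m\le m_t\le3m$ coordinatewise. Hence $\|\cdot\|_{m_t}^2\ge\frac{1-t}3\|\cdot\|_m^2$.

Expand each $d(z^j)$ around $m$ with integral remainder. The linear terms sum to zero. By Lemma 5, the $j$th remainder is at least
$$72\int_0^1\frac{(1-t)^2}3\,dt\ \|z^j-m\|_m^2=8\|z^j-m\|_m^2.\qquad∎$$

*Proof of Theorem 2.* We prove that
$$\xi(\bar z)\le\frac{72\Gamma}R+\frac2T+286\sqrt{\frac{\nu\log S}R}.\tag{8}$$
This implies the theorem, since $R\ge T/3$ and $bR\ge N/8$. As $\xi\le2$, we may assume $R\ge144\nu\log S$. Then $\alpha\ge12\nu$ and $\nu\le R$.

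**Concentration.** Let $\iota=\log(3ST/p)$. For adapted variables $|X_j|\le1$ and $\theta\in(0,1]$, the inequality $e^x\le1+x+x^2$ and Markov's inequality give
$$\sum_j(X_j-\mathbb E_jX_j)\le\theta\sum_j\mathbb E_jX_j^2+\iota/\theta\tag{9}$$
with probability at least $1-e^{-\iota}$. Here $\mathbb E_j$ conditions on the past.

For a batch at $z$, write $\zeta=\hat g(z)-Jz$. Let $\hat q$ be the same estimator with all signed payoffs replaced by $1$, so that $\mathbb E\hat q=q_z$. Let $\zeta_t$ and $\zeta'_t$ be the errors at $z_t$ and $z'_t$.

First apply (9) to $\pm w[\sigma]$ times the value a trajectory records in coordinate $\sigma$. Its second moment is at most $w[\sigma]q_z[\sigma]$. For a single batch, take $\theta^2=\nu\gamma[\sigma]/(q_z[\sigma]+\nu\gamma[\sigma])$. This gives, coordinatewise and for every batch,
$$\zeta^2\le4\nu\gamma\,(q_z+\nu\gamma).\tag{10}$$
Across the batches at the points $z'_t$, take $\theta=\sqrt{\nu/R}$. This gives $-\sum_t\zeta'_t\le\theta\sum_tq_{z'_t}+\nu\gamma/\theta$ coordinatewise. By (5),
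$$-\sum_t\langle\zeta'_t,u\rangle\le3\sqrt{\nu R}\qquad\text{for all }u\in\mathcal Z.\tag{11}$$

Next apply (9) to $1/S$ times the inner product of $z$ with the vector recorded by one trajectory. By (5), this is at most $1$ in absolute value and has second moment at most $1/S$. Taking $\theta=\sqrt{\nu/R}$ for $\hat g$, and $\theta=1$ for $\hat q$, gives
$$\sum_t\langle\zeta'_t,z'_t\rangle\le3\sqrt{\nu R},\qquad\sum_{\text{all }2R\text{ batches}}\langle z,\hat q\rangle\le8R+\nu.\tag{12}$$
We used (9) at most $4RS+S+2\le3ST$ times. So (10)–(12) hold together with probability at least $1-p$, and we assume that they do.

**Total noise.** We always have $|\zeta|\le q_z+\hat q$. In coordinates where $q_z\ge\nu\gamma$, (10) gives $\zeta^2\le8\nu\gamma q_z$. In the others it gives $|\zeta|\le3\nu\gamma$. In both cases $\zeta^2\le8\nu\gamma(q_z+\hat q)$.

For each batch, put $D=\sum_\sigma z[\sigma]\zeta[\sigma]^2/\gamma[\sigma]$. Write $D_t$ and $D'_t$ for the two values in iteration $t$. By (5) and (12),
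$$\sum_t(D_t+D'_t)\le8\nu(12R+\nu)\le104\nu R.\tag{13}$$

**One iteration.** Let $\Phi_t=\max_{z\in\mathcal Z'}\{\langle G_t,z\rangle-d(z)\}$, with maximizer $z_{t+1}$. Let $m$ be the average of $z_t,z'_t,z_{t+1}$. Let $E$ be the sum of their squared $\|\cdot\|_m$-distances to $m$.

The function $\phi=d-\langle G_{t-1},\cdot\rangle$ is minimized at $z_t$. Since $\phi(m)\ge\phi(z_t)$, Lemma 6 gives
$$\phi(z'_t)+\phi(z_{t+1})-2\phi(z_t)\ge8E.$$
Optimality of $z'_t$ gives $2\langle\hat g(z_t),z_{t+1}-z'_t\rangle\le\phi(z_{t+1})-\phi(z'_t)$. Combining these two inequalities with $\langle Jz'_t,z'_t\rangle=0$,
$$\begin{aligned}\Phi_t-\Phi_{t-1}&=\langle\hat g(z'_t),z_{t+1}\rangle-\phi(z_{t+1})+\phi(z_t)\\&\le\langle\zeta'_t,z'_t\rangle+\langle\hat g(z'_t)-\hat g(z_t),\,z_{t+1}-z'_t\rangle-4E.\end{aligned}$$
The three squared pairwise distances sum to $3E$. By (7) and Young's inequality, the middle term is at most $3E+\|\zeta_t\|_*^2+\|\zeta'_t\|_*^2$, where $\|\cdot\|_*$ is dual to $\|\cdot\|_m$.

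For $z\in\{z_t,z'_t\}$ we have $q_z\le3q_m$. Together with (10) and $\alpha\ge12\nu$, this gives $\zeta^2\le(q_m+\alpha\gamma)^2$. Using $m\le2z+(m-z)^2/m$ in each coordinate,
$$\|\zeta\|_*^2=\sum_\sigma\frac{m[\sigma]\zeta[\sigma]^2}{q_m[\sigma]+\alpha\gamma[\sigma]}\le\frac{2D}\alpha+\|m-z\|_m^2 .$$
The two squared distances that arise here total at most $E$. Hence
$$\Phi_t-\Phi_{t-1}\le\langle\zeta'_t,z'_t\rangle+2(D_t+D'_t)/\alpha.$$

**Summation.** For $u\in\mathcal Z'$ we have $\langle G_R,u\rangle\le\Phi_R+d(u)$, and $\Phi_0=-\min_{\mathcal Z'}d$. By (6) and (11)–(13),
$$R\langle u,J\bar z\rangle\le72(\Gamma+\alpha\log S)+\frac{208\nu R}\alpha+6\sqrt{\nu R}\le72\Gamma+286\sqrt{\nu R\log S}.$$
Any $u\in\mathcal Z$ can be moved into $\mathcal Z'$ by playing uniformly at each $I$ with probability $|A_I|/(ST)$, where $A_I$ is the action set at $I$. These probabilities sum to at most $1/T$, so $\langle u,J\bar z\rangle$ changes by at most $2/T$. This proves (8). ∎

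### A.3 Proof of Theorem 3

Let $m=\lceil T/k\rceil\le2T/k$ and $W=12kN$. Draw $k(m+1)>T$ independent uniform *secrets* from $[W]$. Order them in $k$ blocks, where block $\ell$ is $\tau_{\ell,1},\dots,\tau_{\ell,m},s^*_\ell$.

**The chains.** For block $\ell$, write $r_{\ell,j}=(j,\tau_{\ell,j})$. Define a skew-symmetric function on $[m]\times[W]$ by
$$P_\ell(i,i')=\frac{\mathbf 1[i=r_{\ell,1}]-\mathbf 1[i'=r_{\ell,1}]}m+\sum_{j<m}\Big(\mathbf 1[(i,i')=(r_{\ell,j+1},r_{\ell,j})]-\mathbf 1[(i,i')=(r_{\ell,j},r_{\ell,j+1})]\Big).$$
Then $|P_\ell|\le1$. Telescoping gives, for every $i'$,
$$\sum_{j=1}^mP_\ell(r_{\ell,j},i')=\frac1m-\mathbf 1[i'=r_{\ell,m}].\tag{14}$$

**The game.** The players simultaneously choose tuples $a=(i_1,s_1,\dots,i_k,s_k)$ with $i_\ell\in[m]\times[W]$ and $s_\ell\in[W]$. Thus $\log V=2k\log(mW^2)=O(k\log(2N))$.

The *level* $\ell(a)$ is the first $\ell$ with $s_\ell\ne s_\ell^*$, or $k+1$ if there is none. Let $\ell=\min\{\ell(a),\ell(a')\}$. If $\ell=k+1$, the payoff of $a$ against $a'$ is zero. Otherwise it is
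$$P_\ell(i_\ell,i'_\ell)+\mathbf 1[\ell(a)>\ell,\ i'_\ell=r_{\ell,m}]-\mathbf 1[\ell(a')>\ell,\ i_\ell=r_{\ell,m}].$$
The game is skew-symmetric, so $\xi(x,y)$ is the sum of the two best-response payoffs, and each of these is nonnegative.

Consider the strategy that plays $s_\ell=s_\ell^*$ and draws $i_\ell$ uniformly from chain $\ell$, for every $\ell$. By (14), it earns at least $1/m^2$ against every tuple of level at most $k$. Consequently,
$$\xi(x,y)\ge\frac{1-y(\text{level }k+1)}{m^2}.\tag{15}$$

**What a query reveals.** A tuple makes $2k$ guesses: $i_\ell=(j,\tau)$ guesses that $\tau_{\ell,j}=\tau$, and $s_\ell$ guesses $s^*_\ell$. Let $t\le T$, and suppose $a$ makes no correct guess at positions $t$ or later. We claim that its payoffs against all tuples are determined by the first $t$ secrets.

Under this assumption, the secrets before position $t$ determine $\ell=\ell(a)\le k$, and they include all blocks before $\ell$. They therefore determine which tuples have lower level, and the payoffs against those tuples. The remaining payoffs depend only on $\tau_{\ell,1}$ and, if $i_\ell=r_{\ell,j}$, on the secrets of block $\ell$ up to the one following $\tau_{\ell,j}$. All of these have position at most $t$. This proves the claim.

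**A reference run.** Fix the algorithm's random bits. In round $t$ of the reference run, answer every query as though it made no correct guess at positions $t$ or later. The queries of round $t$ are then independent of those secrets.

At most $2N$ tuples are queried. So the reference run and the true run differ with probability at most $4kN/W=1/3$.

The reference output is independent of $s_k^*$. It gives level $k+1$ mass at least $1/2$ with probability at most $2/W\le1/6$. Outside these two events, (15) gives $\xi\ge1/(2m^2)\ge k^2/(8T^2)$. ∎

### A.4 Proof of Theorem 4

Let $m=T+2$ and $n=\lceil m/K\rceil$. Split $[m]$ into at most $K$ consecutive groups of size $n$, the last possibly smaller.

Draw independent uniformly random functions $f_1,\dots,f_{m-1}:[W]\to[W]$ and independent uniform $r_2,\dots,r_m\in[W]$. Set $r_1=1$. Let $F_j$ agree with $f_j$, except that $F_j(r_j)=r_{j+1}$.

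**The game.** Player 2 privately chooses a test. Player 1 is told only a group, and answers with a pair $(j,r)$, where $j$ is in that group and $r\in[W]$.

- In the *initial test*, Player 1 is told the first group. Player 2 receives $\frac12\big(\frac1n-\mathbf 1[\text{answer}=(1,1)]\big)$.
- In *test $(j,r)$*, for $j<m$, chance flips a fair coin. On heads, Player 1 is told the group of $j$ and pays $1$ if the answer is $(j,r)$. On tails, Player 1 is told the group of $j+1$ and receives $1$ if the answer is $(j+1,F_j(r))$. All other answers pay zero.

Against $x$, these tests earn Player 2, respectively,
$$\tfrac12\big(\tfrac1n-x[1,1]\big)\qquad\text{and}\qquad\tfrac12\big(x[j,r]-x[j+1,F_j(r)]\big).$$
All of them are nonpositive if $x$ puts mass $1/n$ on each $(j,r_j)$, with any leftover mass on $(m,r_m)$. So if $\xi(x,y)\le1/(4nm)$, every test earns at most $1/(4nm)$ against $x$. Following the chain then gives
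$$x[m,r_m]\ge\frac1{2n}.\tag{16}$$
Since $1/(4nm)\ge\frac18\min\{1/m,K/m^2\}$, it suffices to show that (16) has probability at most $1/2$.

**A reference run.** Each leaf answers at most one question of the form "is $F_j(r)=r'$?". Fix the algorithm's random bits, and let $N\le W^2/20$ bound the number of questions. In round $t$ of the reference run, answer using $F_j$ for $j\le t$ and $f_j$ for $j>t$.

The questions of round $t$ are independent of $r_{t+1},\dots,r_m$, and the output is independent of $r_m$. At most $2n$ values of $r$ have $x[m,r]\ge1/(2n)$. So the reference output satisfies (16) with probability at most $2n/W\le1/4$.

The true run can differ only if some round $t$ of the reference run asks $(j,r_j,r')$ with $j>t$ and $r'\in\{r_{j+1},f_j(r_j)\}$. The case $r'=r_{j+1}$ has total probability at most $N/W^2$.

For the other case, call a pair $(j,r)$ *hit* when $(j,r,f_j(r))$ is asked. Condition on $r_2,\dots,r_m$ and expose the answers under $f$ one at a time. A question about a pair that is not yet hit, and has received fewer than $W/2$ earlier questions, hits it with probability at most $2/W$. At most $2N/W$ pairs receive $W/2$ or more questions. So the expected number of hit pairs is at most $4N/W$.

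For each $j$, the set of pairs $(j,r)$ hit before round $j$ is independent of $r_j$. The second case therefore has probability at most $4N/W^2$.

The two runs differ with probability at most $5N/W^2\le1/4$. Hence (16) has probability at most $1/2$. ∎
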